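# A MEMORYLESS BROYDEN METHOD WITH THE UNMODIFIED SECANT CONDITION: GLOBAL CONVERGENCE FOR NONCONVEX FUNCTIONS UNDER FIRST-MINIMIZER LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical quasi-Newton methods can fail on nonconvex functions of more than two variables, even if every line search finds the first local minimizer. The usual remedies give up the secant condition. We show that this is unnecessary. We give a rule for the parameters of the memoryless spectral-scaling Broyden family under which $\liminf\|\nabla f(x_k)\|=0$ in every dimension, for every function with a Lipschitz continuous gradient and a bounded level set. The line search may return the first local minimizer, or any Wolfe step along which the function stays between its end values up to a specified tolerance. With exact line searches, the rule only switches between the memoryless BFGS and DFP formulas, although each formula alone can fail. The rule can also safeguard the full-memory BFGS method, and it becomes inactive near a nondegenerate minimizer with a Lipschitz continuous Hessian. Finally, we show that no parameter rule in the memoryless family can replace $\liminf$ by $\lim$.

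*2020 Mathematics Subject Classification.* Primary: 90C53, 90C26; Secondary: 65K05.

*Key words and phrases.* Nonconvex optimization, memoryless quasi-Newton method, Broyden family, secant condition, global convergence.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is continuously differentiable with gradient $g$ and need not be convex. A quasi-Newton method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k,\tag{2}$$
where $g_k=g(x_k)$, $\alpha_k>0$, and $H_k$ is a symmetric positive definite matrix satisfying the secant condition
$$H_ky_{k-1}=s_{k-1},\qquad s_{k-1}=x_k-x_{k-1},\quad y_{k-1}=g_k-g_{k-1}.\tag{3}$$

The memoryless methods of Shanno [20] obtain $H_k$ by updating the identity matrix. Nakayama, Narushima and Yabe [16] combined this idea with the spectral scaling of [2, 3]. With $s=s_{k-1}$ and $y=y_{k-1}$, their family is
$$H=I-\frac{yy^T}{y^Ty}+\hat\gamma\frac{ss^T}{s^Ty}+\theta ww^T,\qquad w=\|y\|\Big(\frac{s}{s^Ty}-\frac{y}{y^Ty}\Big),\tag{4}$$
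where $\theta\ge0$ and $\hat\gamma>0$. The matrix $H/\hat\gamma$ satisfies (3) and gives the same search ray as $H$. The values $\theta=0$ and $\theta=1$ give the DFP and BFGS formulas, and $\theta>1$ is the preconvex class.

Under restrictions on the parameters, the method based on (4) converges for uniformly convex functions [16]. For general functions, the convergence theorem of [16] concerns a truncated method, which takes $d_k=-g_k$ whenever the coefficient of $d_{k-1}$ is not positive. In general, no positive definite matrix satisfying (3) produces that direction. Similar truncations are used in [6, 10, 11]. Li and Fukushima instead alter the vector $y_{k-1}$ [12] or skip updates [13].

Counterexamples explain these modifications. Powell [18] showed that the Polak–Ribière method can cycle in three variables when each step ends at the first local minimizer. With such steps, that method is the memoryless BFGS method. The full-memory BFGS method can also fail [4, 5, 14], even with exact line searches and bounded level sets [15]. By Dixon's theorem [8], changing the Broyden parameter does not help.

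There is one classical positive result. Powell [19] proved that the DFP method with first-minimizer line searches gives $\liminf\|g_k\|=0$ for twice continuously differentiable functions of *two* variables with bounded level sets. Diao [7] recently showed that bounded level sets are needed there. To our knowledge, no method that satisfies (2)–(3) at every iteration has been shown to have Powell's property for $n\ge3$.

Dixon's theorem does not apply to (4), so $\theta$ influences the iterates even under exact line searches. This leads to two questions.

- Can the parameters in (4) be chosen so that the untruncated method converges for nonconvex functions in every dimension?
- If so, can the whole sequence of gradients be made to tend to zero?

For functions with a Lipschitz continuous gradient and a bounded level set, and for a class of line searches that includes the first local minimizer, we answer the first question affirmatively and the second negatively.

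For exact line searches the rule is simple: *use the DFP direction if it passes an angle test and the BFGS direction does not, and otherwise use the BFGS direction.* If both directions fail the test for a long time, the BFGS steps keep the iteration close to a plane. We prove that the limiting planar motion cannot exist.

Switching between the two formulas goes back to Fletcher [9], and our test is a variant of Shanno's restart test [21]. The idea that a nonconvergent path collapses onto a line segment comes from Powell [19]. His theorem cannot be applied here, because our paths are only approximately planar, and only over finite stretches.

Section 2 defines the method. Section 3 proves its global convergence. Section 4 gives two counterexamples that delimit the result.

## 2. A switching method in the memoryless Broyden family

We assume throughout that $g_k\ne0$ for all $k$, and we write
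$$f_k=f(x_k),\qquad v_k=d_k/\|d_k\|,\qquad c_k=-g_k^Tv_k.\tag{5}$$
Fix constants $0<\delta<\sigma<1$ and $\kappa>0$. We call a step *admissible* if
$$g_{k+1}^Td_k\ge\sigma g_k^Td_k\tag{6}$$
and at least one of the following conditions holds.

**(A)** The function $f$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$.

**(B)** The Armijo condition $f_k-f_{k+1}\ge\delta c_k\|s_k\|$ holds, and every point $x$ of that segment satisfies
$$f_{k+1}-\kappa c_k^{3/2}\le f(x)\le f_k+\kappa c_k^{3/2}.\tag{7}$$

Condition (A) also implies (7). We call a step *exact* if it satisfies (A) and $g_{k+1}^Td_k=0$. Steps to the first stationary point or the first local minimizer on the ray are exact. If $g$ is Lipschitz continuous and bounded, it suffices to check (7) on a grid of mesh $c_k$, at the price of a larger constant $\kappa$.

A restriction beyond the Wolfe conditions is natural in this setting. In the two-variable cycles of [4, 18], the Wolfe conditions hold and the secant condition leaves no choice of search ray.

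At an iteration $k\ge1$ we abbreviate $g=g_k$, $y=y_{k-1}$ and $v=v_{k-1}$, and we set
$$\beta=v^Ty,\qquad a=\frac{v^Tg}{\beta},\qquad t=\frac{y^Tg}{\|y\|^2},\qquad \mu=\frac{\|y\|^2}{\beta^2},\qquad P=I-\frac{yy^T}{\|y\|^2}.$$
Since $\beta=c_{k-1}+v^Tg$, condition (6) gives
$$\beta\ge(1-\sigma)c_{k-1}>0,\qquad a=1-\frac{c_{k-1}}{\beta}\in\Big[-\frac{\sigma}{1-\sigma},\,1\Big).\tag{8}$$
Put $\hat\gamma=\rho\,y^Ty/s^Ty$ with $\rho>0$. Then (4) becomes the positive definite matrix
$$H(\theta,\rho)=P+\mu\big(\theta Pvv^TP+\rho vv^T\big).\tag{9}$$
Because $v^TPg=(a-t)\beta$, its search direction is
$$-H(\theta,\rho)g=-Pg+\mu\beta\big(\theta(t-a)Pv-\rho av\big).\tag{10}$$
The choice $\rho=1/\mu$ is the Oren–Luenberger scaling $\hat\gamma=s^Ty/s^Ts$ [17].

Fix $\omega\in(0,1]$. A direction $d$ *passes the test* at iteration $k$ if
$$-\frac{g_k^Td}{\|d\|}\ge\omega_k:=\frac{\omega}{\sqrt{k+1}}\min_{0\le j\le k}\|g_j\|.\tag{11}$$

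**Algorithm 1.** Let $d_0=-g_0$, and take an admissible step at every iteration. For $k\ge1$, choose $d_k$ as follows.

1. Form a trial direction $-\tilde H_kg_k$, where $\tilde H_k$ is any symmetric positive definite matrix satisfying (3). If it passes the test, use it.
2. Otherwise, if the DFP direction $-H(0,1/\mu)g_k$ passes the test, use it.
3. Otherwise use $-H(\theta,\rho)g_k$, where
$$(\theta,\rho)=\begin{cases}(1,\ 1/\mu)&\text{if } at\le0,&\text{(a)}\\ (1,\ \mu)&\text{if } at>0\text{ and }|a|\ge|t|,&\text{(b)}\\ \big(t/(t-a),\ t/a\big)&\text{if } at>0\text{ and }|a|<|t|.&\text{(c)}\end{cases}$$

If the trial direction comes from (4), for instance with a parameter choice of [16], then the whole method stays in that family. It then needs $O(n)$ storage and $O(n)$ operations per direction.

**Proposition 2.1.** *Algorithm 1 has the following properties.*

*(i) For every $k\ge1$, $d_k$ is a positive multiple of $-H_kg_k$, where $H_k$ is symmetric positive definite and satisfies (3).*

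*(ii) If $d_k$ fails the test, then it comes from case (a) or (b), and*
$$\|Pg\|^2+(v^Tg)^2\le2\omega_k^2.\tag{12}$$

*(iii) Let the steps be exact, and let the trial direction be the memoryless BFGS direction. Then every $d_k$ with $k\ge1$ is a memoryless BFGS or DFP direction. On a strictly convex quadratic function, the iterates are those of the conjugate gradient method.*

**Proof.** Statement (i) follows from (4) and (8).

In case (c), (10) gives $d_k=-Pg+\mu\beta t(Pv-v)=-Pg-ty=-g$, which passes the test. So a failing direction comes from (a) or (b), and the direction of Step 2 has also failed. For $H=H(0,1/\mu)=P+vv^T$ we have $\|Hg\|^2\le2g^THg$. Hence
$$g^THg<\omega_k\|Hg\|\le\omega_k(2g^THg)^{1/2},$$
which gives (12).

After an exact step we have $a=0$. Then Step 3 is in case (a), and (10) does not depend on $\rho$. For $\theta=1$ it is the Hestenes–Stiefel direction $-g+(y^Tg/\beta)v$. On a quadratic function, conjugate gradient directions satisfy $c_k^{-2}=\sum_{j\le k}\|g_j\|^{-2}\le\omega_k^{-2}$, so they always pass the test. $\square$

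Case (c) arises only after an inexact step. In that case a member of the preconvex class happens to produce the steepest descent direction.

## 3. Global convergence

Our assumptions on $f$ are those of [16].

**Assumption 1.** The level set $\mathcal L=\{x\mid f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous with constant $L$ on an open convex set containing $\mathcal L$.

Let $\Gamma$ be a bound for $\|g\|$ on $\mathcal L$. By (8), $\|s_k\|\ge(1-\sigma)c_k/L$. Under (A), we compare $f_{k+1}$ with the value of $f$ at this distance from $x_k$. Under (B), we use the Armijo condition. In both cases,
$$f_k-f_{k+1}\ge\min\{\delta,\tfrac12\}\frac{1-\sigma}{L}c_k^2,\qquad\text{and hence}\qquad\sum_kc_k^2<\infty.\tag{13}$$

We shall derive a contradiction from the hypothesis
$$\|g_k\|\ge\varepsilon>0\quad\text{for all }k.\tag{14}$$
The first lemma describes one failing iteration.

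**Lemma 3.1.** *Suppose that Assumption 1 and (14) hold. Let $k\to\infty$ through indices at which $d_k$ fails the test and along which $c_k/c_{k-1}$ is bounded. Then $Pg\to0$, and $t$, $1/t$ and $\beta/c_{k-1}$ are eventually bounded. Moreover,*
$$v_k=\begin{cases}\operatorname{sgn}(t)\big(v-\beta y/\|y\|^2\big)+o(c_{k-1})&\text{in case (a)},\\ -\operatorname{sgn}(a)\,v+o(c_{k-1})&\text{in case (b)}.\end{cases}\tag{15}$$

**Proof.** By (12) and (13), we have $Pg\to0$, $a\beta=v^Tg\to0$ and $\beta\to0$. Hence, for large $k$,
$$|t|\,\|y\|=\|g-Pg\|\ge\varepsilon/2,\qquad |t|\ge\varepsilon/(4\Gamma).\tag{16}$$

In case (a), $t-a$ has the sign of $t$ and $|t-a|\ge|t|$. By (9) and (10),
$$d_k=\xi Pv-Pg-a\beta v,\qquad \xi=\frac{(t-a)\|y\|^2}{\beta},\qquad -g^Td_k\ge(t-a)^2\|y\|^2\ge\frac{\varepsilon^2}{4}.$$
Therefore $1/c_k\le1/(\beta|t-a|)+o(1)$. Since $c_k\to0$, we obtain $\beta|t|\le2c_k=O(c_{k-1})$ for large $k$. By (8) and (16), it follows that $t$ and $\beta/c_{k-1}$ are bounded and that $\|y\|$ is bounded away from zero. Thus $1/\xi=O(\beta)$ and
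$$d_k/|\xi|=\operatorname{sgn}(t)Pv+o(\beta).$$
Since $\|Pv\|^2=1-1/\mu=1-O(\beta^2)$, this proves (15).

In case (b), $|t|\le|a|$ is bounded by (8). By (16), both $|a|$ and $\|y\|$ are bounded away from zero, and so $1/\mu=O(\beta^2)$. Now (10) gives $d_k=-\mu^2\beta a\,(v+O(\beta^2))$. Hence
$$v_k=-\operatorname{sgn}(a)v+O(\beta^2),\qquad c_k=|a|\beta+O(\beta^2).$$
The second relation yields $\beta=O(c_k)=O(c_{k-1})$, and (15) follows. $\square$

We next define the limit of a long run of failing iterations. In the definition, $\tau$ is a coordinate along a line, and $N(\tau)$ is the derivative of $f$ across that line. The $j$-th step has transverse position $\ell_j(\tau)$, signed initial rate of descent $m_j$, and function decrease $D_j$, all magnified by a common factor.

**Definition 1.** Let $N:[-R,R]\to\mathbb R$ be continuous. Consider a sequence $(\tau_j,m_j,\sigma_j,\ell_j,D_j)_{j\ge0}$ in which $|\tau_j|\le R$, $m_j\ne0$, $\sigma_j\le\sigma$, $D_j\in[0,\infty]$, and $\ell_j:\mathbb R\to\mathbb R$ is affine. Let $I_j$ be the open interval between $\tau_j$ and $\tau_{j+1}$, and put
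$$N_j=N(\tau_j),\qquad t_j=\frac{N_{j+1}}{N_{j+1}-N_j},\qquad\lambda_j=\frac{m_{j+1}}{m_j}.$$
The sequence is a *planar orbit* if the following conditions hold.

**(P1)** $|N_j|\ge\varepsilon$, $N_{j+1}\ne N_j$ and $m_j(\tau_{j+1}-\tau_j)>0$ for each $j$.

**(P2)** Each $j$ satisfies one of the alternatives

- (a) $\sigma_jt_j\ge0$ and $\lambda_j=\sigma_j+(1-\sigma_j)t_j$;
- (b) $\sigma_jt_j\le0$, $|\sigma_j|\ge(1-\sigma_j)|t_j|$ and $\lambda_j=\sigma_j$.

**(P3)** $N_{j+1}\big(\ell_j(\tau)-\ell_{j+1}(\tau)\big)=(\lambda_j-\sigma_j)m_j(\tau-\tau_{j+1})$ for all $j$ and $\tau$.

**(P4)** If $p<q$ and $\tau\in I_p\cap I_q$, then
$$\sum_{p<j<q}D_j\le N(\tau)\big(\ell_p(\tau)-\ell_q(\tau)\big)\le\sum_{p\le j\le q}D_j.$$

**(P5)** For each $j$, either $\sigma_j\ge0$ or $D_j\ge\delta|m_j||\tau_{j+1}-\tau_j|$.

The points $\tau_j$ are the *vertices*, and an index with $\lambda_j<0$ is a *reversal*. The orbit is *bounded* if $\sup_j|m_j|<\infty$.

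We record two consequences. Let $\eta=(1-\sigma)\varepsilon/(2\max|N|)$. By (P2),
$$|\lambda_j|\ge\max\{|\sigma_j|,\ (1-\sigma)|t_j|\}\ge\eta.\tag{17}$$
If $N_{j+1}/N_j>1$, then $t_j>1$, which excludes alternative (b). Hence
$$\frac{N_{j+1}}{N_j}>1\quad\Longrightarrow\quad\lambda_j=1+(1-\sigma_j)(t_j-1)\ge1+\eta.\tag{18}$$

**Lemma 3.2.** *If Assumption 1 and (14) hold for a run of Algorithm 1, then a bounded planar orbit exists.*

**Proof.** We first find indices $k_i\to\infty$ such that
$$d_k\text{ fails the test and }c_k\le c_{k_i}\qquad\text{for }k_i<k\le k_i+i.\tag{19}$$
Let $S=\{k\mid c_k\ge\omega_k\}$. By (11), (13) and (14), $\sum_{k\in S}1/(k+1)<\infty$. If $S$ is infinite, it therefore has arbitrarily long gaps. We take $k_i\in S$ at the start of such a gap, and (19) holds because $\omega_k$ is nonincreasing. If $S$ is finite, we take large indices with $c_{k_i}=\max_{k\ge k_i}c_k$. These exist because $c_k\to0$.

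Put $\bar c_i=c_{k_i}$ and $\pi_0=1$. For $j<i$, let $\pi_{j+1}=\operatorname{sgn}(t)\pi_j$ if iteration $k_i+j+1$ is in case (a), and $\pi_{j+1}=-\operatorname{sgn}(a)\pi_j$ if it is in case (b). Suppressing the dependence on $i$, define
$$u_j=\pi_jv_{k_i+j},\qquad\tilde\tau_j=\sum_{p<j}\pi_p\|s_{k_i+p}\|,\qquad X_j(\tau)=x_{k_i+j}+(\tau-\tilde\tau_j)u_j.$$
As $\tau$ goes from $\tilde\tau_j$ to $\tilde\tau_{j+1}$, the point $X_j(\tau)$ traverses step $k_i+j$. Also,
$$X_j(\tau)-X_{j+1}(\tau)=(\tau-\tilde\tau_{j+1})(u_j-u_{j+1}).\tag{20}$$

In what follows, $i\to\infty$ with $j$ fixed. We pass to subsequences freely and finally to a diagonal subsequence. We may assume that $x_{k_i}\to\bar x$ and $v_{k_i}\to\bar v$. Let $R$ be the diameter of $\mathcal L$, and put
$$e=g(\bar x)/\|g(\bar x)\|,\qquad N(\tau)=e^Tg(\bar x+\tau\bar v).$$
We show by induction on $j$ that
$$u_j\to\bar v,\quad\tilde\tau_j\to\tau_j,\quad x_{k_i+j}\to\bar x+\tau_j\bar v,\quad g_{k_i+j}\to N_je,\quad\frac{\pi_jc_{k_i+j}}{\bar c_i}\to m_j\ne0.\tag{21}$$
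This holds for $j=0$, with $\tau_0=0$ and $m_0=1$.

Assume (21) for $j$, and let $k=k_i+j+1$. By (19) and (21), $c_k/c_{k-1}$ is bounded, so Lemma 3.1 applies. We may assume that the case, (a) or (b), is independent of $i$, and that
$$\tilde\tau_{j+1}\to\tau_{j+1},\qquad t\to\bar t\ne0,\qquad\beta/c_{k-1}\to1-\sigma_j.$$
By (8), $\sigma_j\le\sigma$ and $a\to-\sigma_j/(1-\sigma_j)$. Moreover $x_k\to\bar x+\tau_{j+1}\bar v$, so $g_k$ has a limit $\bar g$.

The relation $g-ty=Pg\to0$ gives $(\bar t-1)\bar g=\bar tN_je\ne0$. Hence $\bar g$ is parallel to $e$, that is, $\bar g=N_{j+1}e$. The same relation then shows that $N_{j+1}\ne N_j$ and $\bar t=t_j$. In particular $\tau_{j+1}\ne\tau_j$, and (P1) follows.

By (15),
$$\frac{u_j-u_{j+1}}{\bar c_i}\to\begin{cases}(1-\sigma_j)t_jm_j\,e/N_{j+1}&\text{in case (a)},\\0&\text{in case (b)}.\end{cases}\tag{22}$$
We take the inner product with $g_k$ and use
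$$-g_k^Tu_{j+1}=\pi_{j+1}c_k,\qquad -g_k^Tu_j/\bar c_i\to\sigma_jm_j.$$
This shows that $\pi_{j+1}c_k/\bar c_i$ converges to the value $m_{j+1}$ given by (P2). The inequalities in (P2) are the limits of those defining cases (a) and (b), and they imply $m_{j+1}\ne0$. This completes the induction. By (19), $|m_j|\le1$ for all $j$.

Define $\ell_j$ by $\ell_0=0$ and (P3), and let
$$D_j=\lim_{i\to\infty}(f_{k_i+j}-f_{k_i+j+1})/\bar c_i\in[0,\infty].$$
By (20) and (22), $(X_p(\tau)-X_q(\tau))/\bar c_i\to(\ell_p(\tau)-\ell_q(\tau))e$. Both points tend to $\bar x+\tau\bar v$, so the mean value theorem gives
$$\frac{f(X_p(\tau))-f(X_q(\tau))}{\bar c_i}\to N(\tau)\big(\ell_p(\tau)-\ell_q(\tau)\big).$$
If $\tau\in I_p\cap I_q$, these points lie on steps $k_i+p$ and $k_i+q$ for large $i$. Then (7) yields (P4), because its tolerance is $o(\bar c_i)$.

Finally, (A) implies $g_{k+1}^Td_k\le0$, and (B) contains the Armijo condition. These give the two alternatives in (P5). $\square$

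It remains to show that bounded planar orbits do not exist. We fix $N$ and the constants. An orbit is *normalized* if $\ell_0=0$, $|m_0|=1$ and $|m_j|\le2$ for all $j$. An index $k$ is *leading* if $|m_j|\le2|m_k|$ for all $j\ge k$. A bounded orbit has infinitely many leading indices, and its *shift* at a leading index,
$$\Big(\tau_{k+j},\ \frac{m_{k+j}}{|m_k|},\ \sigma_{k+j},\ \frac{\ell_{k+j}-\ell_k}{|m_k|},\ \frac{D_{k+j}}{|m_k|}\Big)_{j\ge0},$$
is a normalized orbit. The *range* of an orbit is the interval $J=[\inf_j\tau_j,\sup_j\tau_j]$. A normalized orbit is *minimal* if no normalized orbit has a shorter range.

**Lemma 3.3.** *If a bounded planar orbit exists, then there is a minimal orbit with all $D_j$ finite. Every minimal orbit has the following properties.*

*(i) It has infinitely many reversals. Every interior point of its range that is not a vertex lies in infinitely many intervals $I_j$.*

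*(ii) There is $\nu>0$ such that $\sum_{j\ge k}D_j\ge\nu|m_k|$ at every leading index $k$.*

**Proof.** In a normalized orbit, (17) gives $\eta^j\le|m_j|\le2$. So $\lambda_j$, $\sigma_j$, $t_j$ and the coefficients of $\ell_j$ have bounds that depend only on $j$. In particular, $|N_{j+1}-N_j|\ge\varepsilon/|t_j|$ has a positive lower bound that depends only on $j$. Thus every sequence of normalized orbits has a termwise convergent subsequence, and the limit again satisfies (P1)–(P5). The length of the range is lower semicontinuous under this convergence, so a minimal orbit exists.

Take any minimal orbit, with range $J$. Its shifts at leading indices, and their limits, have all their vertices in $J$. They are therefore minimal and have the same range $J$. Thus every tail of $(\tau_j)$ has infimum $\min J$ and supremum $\max J$, which proves (i). By (i) and the left inequality of (P4), $D_j$ is finite for all large $j$. A shift makes all $D_j$ finite.

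Suppose that (ii) fails. Then a limit of shifts is a minimal orbit with $D_j=0$ for all $j$. Let $j$ be one of its reversals. By (P5), $\sigma_j\ge0>\lambda_j$. The intervals $I_j$ and $I_{j+1}$ overlap next to $\tau_{j+1}$, and $N(\ell_j-\ell_{j+1})\ne0$ there by (P1) and (P3). This contradicts (P4). $\square$

The next lemma shows that, along such an orbit, the limiting objective function has the product form $N(\tau)\ell_j(\tau)$.

**Lemma 3.4.** *In a minimal orbit with all $D_j$ finite, the sums $\Phi_j=\sum_{p\ge j}D_p$ are finite and positive. After subtracting one affine function from all $\ell_j$, we have*
$$\Phi_{j+1}\le N(\tau)\ell_j(\tau)\le\Phi_j\qquad\text{for all }j\text{ and all }\tau\in\overline{I_j}.\tag{23}$$

**Proof.** Put $F_j=-\sum_{p<j}D_p$. Choose leading indices $k_i\to\infty$ whose shifts converge. The limit is a minimal orbit with range $J$, and we denote its intervals by $I_j'$. Let $J^*$ be the interior of $J$ without the vertices of the two orbits. This set is dense in $J$.

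Fix $\tau\in J^*$, and consider all $j$ with $\tau\in I_j$. By (P4), the compact intervals
$$[N(\tau)\ell_j(\tau)-F_j,\ N(\tau)\ell_j(\tau)-F_{j+1}]$$
intersect pairwise. They therefore have a common point $W(\tau)$, so that
$$F_{j+1}\le N(\tau)\ell_j(\tau)-W(\tau)\le F_j\qquad\text{whenever }\tau\in I_j.\tag{24}$$
If $\tau\in I_j'$, then $\tau\in I_{k_i+j}$ for large $i$. Moreover, $|N(\ell_{k_i+j}-\ell_{k_i})|\le C_j|m_{k_i}|$ on $J$, with $C_j$ independent of $i$. Hence, for large $i$,
$$F_{k_i+j+1}-C_j|m_{k_i}|\le N(\tau)\ell_{k_i}(\tau)-W(\tau)\le F_{k_i+j}+C_j|m_{k_i}|.\tag{25}$$
We shall also use that the functions $N\ell$, with $\ell$ affine, form a finite-dimensional space on $J^*$. This space is closed under pointwise limits.

Suppose that $F_j\to-\infty$. By (25), $N\ell_{k_i}\to-\infty$ pointwise on $J^*$. Given $\tau,\tau'\in J^*$, Lemma 3.3(i) provides $j<j'$ with $\tau\in I_j'$ and $\tau'\in I_{j'}'$. Since $F_{k_i+j'}\le F_{k_i+j+1}$, (25) shows that
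$$N(\tau')\ell_{k_i}(\tau')-N(\tau)\ell_{k_i}(\tau)$$
is bounded above. By symmetry, it is bounded.

Dividing $N\ell_{k_i}$ by its value at a fixed point of $J^*$ and passing to the limit, we obtain an affine function $\ell$ with $N\ell\equiv1$ on $J$. So $N$ has constant sign and $|N|$ is monotone on $J$. By (18), a step in the direction of increasing $|N|$ is followed by another step in that direction. This is incompatible with infinitely many reversals.

Hence $F_j$ has a finite limit $F_\infty$, and $\Phi_j=F_j-F_\infty$ is finite. By Lemma 3.3(ii), all $\Phi_j$ are positive and $m_{k_i}\to0$. Now (25) gives $N\ell_{k_i}\to W+F_\infty$ on $J^*$. Thus $W+F_\infty=N\ell_\infty$ for some affine function $\ell_\infty$. We subtract $\ell_\infty$ from every $\ell_j$. Then (24) becomes (23) on $I_j\cap J^*$, and it extends to $\overline{I_j}$ by continuity. $\square$

**Lemma 3.5.** *There is no bounded planar orbit.*

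**Proof.** Otherwise, take the orbit provided by Lemmas 3.3 and 3.4. By (23), $N$ has no zero on the connected set $\bigcup_j\overline{I_j}$. Changing the signs of $N$ and of all $\ell_j$ if necessary, we may assume that $N>0$ there. Define the heights
$$\zeta_j=\ell_j(\tau_j)=\ell_{j-1}(\tau_j),\qquad Z_j=\sup_{p\ge j}\zeta_p\qquad(j\ge1).$$
Applying (23) to steps $j-1$ and $j$ gives $N_j\zeta_j=\Phi_j$. In particular, $0<Z_j<\infty$.

Let $r_j=N_{j+1}/N_j$. We call step $j$ an *up-step* if $r_j>1$ and a *down-step* if $r_j<1$. For a down-step, $t_j=-r_j/(1-r_j)$, and (P2) gives
$$\lambda_j\le-r_j\quad\text{in case (a)},\qquad\lambda_j=\sigma_j\ge r_j\quad\text{in case (b)}.\tag{26}$$
There are infinitely many up-steps. Otherwise $N_j$ would converge, so $|t_j|\to\infty$, and $m_j$ would be unbounded by (17).

A *pass* is a maximal run of consecutive steps in the same direction. Each pass is finite by Lemma 3.3(i). If $j$ is not a reversal, then $\lambda_j\ge\sigma_j$ by (18) and (26). By (P3), the graphs of the $\ell_j$ over the steps of a pass therefore join into the graph of a concave function.

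We first claim that, if step $q\ge1$ ends a pass, then all heights on the next pass are at most $\max\{\zeta_q,\zeta_{q+1}\}$. Let $\Lambda$ be the concave function of the next pass. This pass starts at $\tau_{q+1}$ and moves back towards $\tau_q$, and $N\Lambda\le\Phi_{q+1}$ along it. Over $\overline{I_q}$, (23) gives $\Lambda\le\ell_q$, which proves the claim there.

Suppose that the pass reaches $\tau_q$. By (18), step $q$ is a down-step, so
$$\Lambda(\tau_q)\le\frac{\Phi_{q+1}}{N_q}<\frac{\Phi_{q+1}}{N_{q+1}}=\Lambda(\tau_{q+1}).$$
By concavity, $\Lambda$ keeps decreasing beyond $\tau_q$. This proves the claim.

Now let $j\ge1$ be an up-step. Then $\zeta_{j+1}\le\zeta_j/r_j<\zeta_j$, and step $j+1$ belongs to the same pass. By concavity, the remaining heights of this pass are at most $\zeta_{j+1}$. They include both ends of its last step. Applying the claim to the following passes in turn, we find that all later heights are at most $\zeta_{j+1}$. Therefore
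$$Z_{j+1}=\zeta_{j+1}\le Z_j/r_j\qquad\text{for every up-step }j\ge1.\tag{27}$$

Finally, consider
$$V_j=\frac{|m_j|}{N_jZ_j},\qquad\frac{V_{j+1}}{V_j}=\frac{|\lambda_j|}{r_j}\cdot\frac{Z_j}{Z_{j+1}}.$$
At a down-step, this ratio is at least $1$ by (26). At an up-step, it is at least $1+\eta$ by (18) and (27). Hence $V_j\to\infty$. But Lemma 3.3(ii) gives $V_k\le|m_k|/\Phi_k\le1/\nu$ at each of the infinitely many leading indices $k\ge1$. This is a contradiction. $\square$

We can now prove the main result.

**Theorem 3.6.** *Let $n$ be arbitrary, and suppose that Assumption 1 holds. For every choice of trial matrices and admissible steps, Algorithm 1 satisfies*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** Otherwise (14) holds for some $\varepsilon>0$. Lemma 3.2 then gives a bounded planar orbit, contrary to Lemma 3.5. $\square$

The proof allows any descent direction $d_0$. For $n=2$ and exact steps, all matrices satisfying (3) give the same search ray, so the theorem contains Powell's result [19].

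For general $n$, the freedom in Step 1 lets us combine the theorem with the full-memory BFGS method. We use two results of Byrd and Nocedal [1, Theorems 2.1 and 3.2]. They concern positive definite matrices $B_k$ generated by the BFGS formula from arbitrary pairs with $s_k^Ty_k>0$.

- If $\|s_k\|^2/s_k^Ty_k$ and $\|y_k\|^2/s_k^Ty_k$ are bounded, then there is $b>0$ such that, for every $K$, at least half of the first $K$ indices satisfy $s_k^TB_ks_k\ge b\|s_k\|\|B_ks_k\|$.
- If $\sum_k\|y_k-As_k\|/\|s_k\|<\infty$ for a symmetric positive definite matrix $A$, then $B_k$ and $B_k^{-1}$ are bounded and $(B_k-A)s_k=o(\|s_k\|)$.

**Corollary 3.7.** *Suppose that Assumption 1 holds. Let $\tilde H_0=I$, and let $\tilde H_k$ be the BFGS update of $\tilde H_{k-1}$ by $(s_{k-1},y_{k-1})$, whichever direction was used. Then Algorithm 1 has a stationary accumulation point $x^*$.*

*If $\nabla^2f$ is Lipschitz continuous near $x^*$ and positive definite at $x^*$, then $x_k\to x^*$ and the trial direction is used for all large $k$. If, in addition, the steps are exact, then the convergence is Q-superlinear.*

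**Proof.** The first statement follows from Theorem 3.6.

Take a ball about $x^*$ on which $f$ is uniformly convex with a Lipschitz continuous Hessian. Since $f_k\to f(x^*)$ and $c_k\to0$, (7) prevents late steps from crossing its boundary. So the iterates eventually stay in the ball and converge to $x^*$.

In the ball, $\mu$ is bounded. The matrices of Step 2 and of cases (a) and (b) satisfy
$$\frac1{2\mu}I\preceq P+vv^T\preceq H\preceq(1+\mu+\mu^2)I,$$
and case (c) gives $d_k=-g_k$. Thus $c_k/\|g_k\|$ is bounded away from zero at the iterations where the trial direction is rejected. Where it is accepted, $c_k/\|g_k\|$ is the cosine of the angle between $s_k$ and $B_ks_k$, with $B_k=\tilde H_k^{-1}$.

By the first result above and (13), at least half of the steps in the ball reduce $f_k-f(x^*)$ by a fixed factor. Hence the convergence is R-linear, and the second result applies with $A=\nabla^2f(x^*)$. The matrices $\tilde H_k$ therefore have bounded condition numbers. Since $\omega_k/\|g_k\|\to0$, the trial direction passes the test for all large $k$.

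For these $k$, we have $g(x_k+d_k)=(A-B_k)d_k+o(\|d_k\|)=o(\|d_k\|)$. By uniform convexity, exact steps then satisfy $\alpha_k\to1$, and so $\|g_{k+1}\|=o(\|g_k\|)$. $\square$

## 4. Counterexamples

Powell's example [18] shows that the memoryless BFGS direction alone is not sufficient. We show that the DFP direction alone is not sufficient either, and that the conclusion of Theorem 3.6 cannot be strengthened within the family (4). As in [7, 15], we first prescribe a trajectory and then fit a function to it. In this section $h_k=2^{-k/2}$.

**Lemma 4.1.** *Let $x_{k+1}=x_k+l_kv_k$ be a bounded sequence in $\mathbb R^3$ with $\|v_k\|=1$, $\inf_kl_k>0$ and $v_{k+1}^Tv_k\ge-1/2$. Let $S_k=[x_k,x_{k+1}]$, and let the vectors $G_k$ satisfy $G_{k+1}^Tv_k=0>G_k^Tv_k$. Suppose that there are $b>0$, a unit vector $e$ and a smooth function $\psi$ such that:*

*(i) $\operatorname{dist}(S_k,S_j)\ge b/(k+1)^2$ for all $j\ge k+2$;*

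*(ii) $e^Tx_k=O(h_k)$ and $G_k=\psi(x_k)e+O(h_k)$, and $\psi$ is constant on the ball of radius $b$ about $x_k$ for all large $k$.*

*Then there is $f\in C^\infty(\mathbb R^3)$ satisfying Assumption 1 such that, for every $k$, $g(x_k)=G_k$ and $x_{k+1}$ is the first local minimizer of $f$ on the ray from $x_k$ along $v_k$.*

**Proof.** By (ii), $c_k=-G_k^Tv_k=O(h_k)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,1/2]$ and $\chi=0$ on $[1,\infty)$. Fix a small $r>0$. Define $\varphi_k$ on $[0,l_k]$ by
$$\varphi_k'(\alpha)=-\chi(\alpha/r)\,c_k(1-\alpha)-\big(1-\chi(\alpha/r)\big)\,c_{k+1}(l_k-\alpha),$$
with constants of integration such that $\varphi_k(l_k)=\varphi_{k+1}(0)\to0$. Then $\varphi_k'<0$ on $[0,l_k)$. Near $x_k$, the quadratic function
$$Q_k(x)=\varphi_k(0)+G_k^T(x-x_k)+\tfrac12c_k\|x-x_k\|^2$$
agrees with $\varphi_{k-1}$ along $S_{k-1}$ and with $\varphi_k$ along $S_k$.

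Let $f^{(0)}$ be a smooth function equal to $\psi(x)e^Tx$ on a large ball containing the path, and to $\|x\|^2$ outside a larger ball. With $r_k=r/(k+1)^2$, put
$$f^{(1)}=f^{(0)}+\sum_k\chi(\|x-x_k\|/r_k)\,(Q_k-f^{(0)}).$$
The error $E_k(\alpha)=\varphi_k(\alpha)-f^{(1)}(x_k+\alpha v_k)$ vanishes within $r_{k+1}/2$ of both ends of $[0,l_k]$, and we extend it by zero. Let $\Delta_k(x)$ be the distance from $x$ to the line containing $S_k$, and put
$$f=f^{(1)}+\sum_kE_k\big(v_k^T(x-x_k)\big)\,\chi\big(10\Delta_k(x)/r_{k+1}\big).$$

For small $r$, (i) and the angle condition ensure that $f=Q_k$ near $x_k$ and $f=\varphi_k$ along $S_k$. By (ii), the derivatives of order $p$ of the $k$-th term in either sum are $O(k^{2p}h_k)$. So $f$ is smooth, and it equals $\|x\|^2$ outside a bounded set. $\square$

Both trajectories are perturbations of a polygonal spiral. Let $T$ be the rotation about $e$ by $2\pi/p$, where $p=4$ or $8$, and let $u\perp e$ be a unit vector. In the plane $e^\perp$, take the lines with directions $T^ju$ through the points $(1+1/j)\,T^j(u\times e)$. For large $j$, their successive intersections form a spiral that converges to a regular $p$-gon. The sides with index at least $j+2$ have distance at least $2/j^2$ from the $j$-th line.

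Suppose that we keep the side lengths and perturb the directions by geometrically decaying amounts. After a translation, the vertices then move by geometrically decaying amounts. So a separation of at least $1/j^2$ remains for large $j$.

**Theorem 4.2.** *Let $d_0=-g_0$, and let every step end at the first local minimizer.*

*(i) There are $f\in C^\infty(\mathbb R^3)$ and $x_0$ satisfying Assumption 1 for which the method (4) with $\theta\equiv0$ gives $\|g_k\|=1$ for all $k$.*

*(ii) There are $f\in C^\infty(\mathbb R^3)$ and $x_0$ satisfying Assumption 1 for which all choices of $\theta\ge0$ and $\hat\gamma>0$ in (4), constant or not, give the same iterates, with $\limsup\|g_k\|=1$.*

**Proof.** (i) Take a unit vector $v_0$ and put $G_0=-v_0$. Let $n_k$ be a unit vector orthogonal to $v_k$ and $G_k$, chosen for $k\ge1$ in the direction of $(-1)^kG_k\times v_k$. Define
$$v_{k+1}=(v_k+n_k)/\sqrt2,\qquad G_{k+1}=-G_k-h_k(v_k+n_k).$$
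By induction, $\|G_k\|=1$, $G_k^Tv_k=-h_k$ and $G_{k+1}^Tv_k=0$. Since consecutive gradients have equal norms, the DFP direction (10) is
$$-PG_{k+1}=-\tfrac12(G_k+G_{k+1})=h_{k+1}v_{k+1}.$$

The recurrence shows that $(-1)^kG_k=e+O(h_k)$ for some unit vector $e$. Hence $e^Tv_k=O(h_k)$ and $v_{k+1}=Tv_k+O(h_k)$, with $p=8$. Thus $v_k=T^ku+O(h_k)$ for some unit vector $u\perp e$.

For $k\ge k_0$, with $k_0$ large, we use the side lengths of the octagonal spiral. We then construct the initial part backwards, keeping $x_{k_0+1}$ fixed. For $k=k_0,\dots,1$, we choose $l_k$ so large that the line through $x_k$ with direction $v_{k-1}$ has positive distance from the bounded set $\bigcup_{j>k}S_j$. This is possible because $v_{k-1}$ and $v_k$ are not parallel. We put $l_0=1$. Lemma 4.1 now applies, with $\psi=\pm1$ alternately near the corners of the limiting octagon.

(ii) Let $\epsilon_j=2^{-j-1}$, and fix a unit vector $e$. Choose unit vectors $u_j\perp e$, turning counterclockwise, with $u_{j+1}^Tu_j=-\epsilon_j\epsilon_{j+1}$. Put $G_{2j}=-\epsilon_ju_j$ and $v_{2j}=u_j$. Let $G_{2j+1}=e+O(\epsilon_j)$ be the unit vector with
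$$G_{2j+1}^Tu_j=0,\qquad G_{2j+1}^Tu_{j+1}=-\epsilon_{j+1}.$$
Let $v_{2j+1}$ be the unit vector in the direction of $u_j-\epsilon_jG_{2j+1}$. Then $G_{k+1}^Tv_k=0>G_k^Tv_k$ for all $k$.

At $k=2j+1$, the direction (10) lies in the span of $u_j$ and $G_{2j+1}$, is orthogonal to $y=G_{2j+1}+\epsilon_ju_j$, and is a descent direction. It is therefore a positive multiple of $v_{2j+1}$. At $k=2j+2$ we have $a=t=0$, so (10) equals $-G_{2j+2}$. Neither search ray depends on the parameters.

Since $u_j=T^ju+O(\epsilon_j)$ for a unit vector $u\perp e$ and $p=4$, we use the square spiral, with each side divided into two equal steps. We start at a large even index. Lemma 4.1 applies, with $\psi=0$ near the corners of the limiting square and $\psi=1$ near the midpoints of its sides. $\square$

After an exact step, the DFP direction $-Pg$ makes the smallest angle with $-g$ among all directions allowed by (3). Part (i) thus shows that always choosing the best angle can fail. This explains why Step 3 returns to the BFGS formula when the best angle does not pass the test.

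## 5. Concluding remarks

Under Assumption 1 and for admissible line searches, the secant condition is compatible with global convergence on nonconvex functions in every dimension. The truncation used in [16] can be replaced by a choice of parameters inside the memoryless Broyden family. Our rule uses the DFP value $\theta=0$, which lies outside the range analyzed in [16]. In return, it requires more of the line search than the Wolfe conditions.

The proof uses compactness and gives no iteration bound, and we have not tested the method numerically. Two further questions remain open. One is whether Theorem 3.6 holds when each step is a global minimizer along the ray. The other is whether some constant $\theta\notin\{0,1\}$ is sufficient without switching.
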